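\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\nn}{\nonumber}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\RSC}{\mathcal{R}_{\mathrm{SC}}}
\newcommand{\RM}{\mathcal{R}_{\mathrm{M}}}

\begin{document}

\begin{center}
{\Large \bf Cognitive Interference Channels with State Known at the Other Receiver: Worst-Case Loss of Superposition Coding and Gaussian Capacity\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The cognitive interference channel of Duan and Liang is considered, in which two transmitters send a common message of rate $R_1$ to two receivers, transmitter 2 sends a private message of rate $R_2$ to receiver 2, and an i.i.d.\ state $S$ is known noncausally at transmitter 2. Duan and Liang proved that superposition coding with Gel'fand-Pinsker binning is optimal if receiver 2 also knows the state. This paper asks what happens if the state is given to receiver 1 instead. For finite alphabets, it is shown that whenever $(R_1,R_2)$ is achievable, that scheme achieves $(R_1,R_2^2/(R_2+\Delta))$, where $\Delta\le H(S)$ is the largest equivocation of the state at receiver 2 given the codewords. This guarantee is best possible for every value of $R_2/\Delta$, even for physically degraded channels, and even if Marton coding over blocks of any fixed length is allowed. In particular, on suitable channels operated at their largest common rate, these schemes deliver an arbitrarily small fraction of the achievable private rate. The better code chains state symbols across channel uses, so that a short description of the state reveals just the symbols that the receiver turns out to need. There is also a single channel on which no finite-letter extension of the superposition region is optimal. For the scalar Gaussian channel there is no loss, and the capacity region is obtained for all parameters. The capacity region of the general discrete memoryless channel is left open.
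\end{abstract}

\section{Introduction}

Superposition coding is the standard way to serve two receivers when one of them wants everything that the other wants. It achieves the capacity region of the broadcast channel with degraded message sets \cite{Korner77}, and of the cognitive interference channel in which the cognitive receiver decodes both messages \cite{Liang09}. When the channel depends on a state known in advance at a transmitter, superposition is combined with the binning scheme of Gel'fand and Pinsker \cite{GP}.

This combination is known to be optimal in several models in which the receiver that decodes everything also knows the state. Steinberg \cite{Steinberg05} proved this for the degraded broadcast channel. Duan and Liang \cite{Duan12} studied a cognitive interference channel in which transmitters 1 and 2 send a message $W_1$ to both receivers, while transmitter 2 knows the state and also sends a message $W_2$ to receiver 2. With the state available at receiver 2, they proved optimality for every discrete memoryless channel and for the Gaussian channel \cite[Theorems 12--14]{Duan12}, using a technique of Lapidoth and Wang \cite{Lapidoth11}. For general broadcast channels with state, inner bounds that add Marton's coding \cite{Marton79} were given in \cite{SteinbergShamai05,Farsani11}. Nair, El Gamal and Chia \cite{Nair10} showed that Marton's coding can help even with a common message alone, when both receivers are uninformed.

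In this paper, we keep the model of \cite{Duan12} and move the state information from receiver 2 to receiver 1. We ask whether superposition coding remains optimal and, if not, how much it can lose. We are not aware of earlier work on this question. There is reason to expect no loss. Only one receiver needs binning, as in \cite[Theorem 12]{Duan12}, so there is no conflict between precoding for one receiver and precoding for the other.

The difference between the two scenarios is that it can now be useful to describe the state to receiver 2. A signal that depends only on $W_1$ and the state does not disturb receiver 1, whereas a signal that depends on $W_2$ does. Transmitter 2 may therefore spend the inputs that receiver 1 hears on a description of the state, which helps receiver 2 read $W_2$ from the remaining inputs. The known schemes form this description by quantization. We show that much better descriptions exist. Our results are as follows.

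For the discrete memoryless channel, we first give an outer bound, which is tight when receiver 1 is more capable given the state and the input of transmitter 1. We then compare the two bounds in general. If $(R_1,R_2)$ is achievable, then at the same common rate superposition coding achieves at least the fraction $R_2/(R_2+\Delta)$ of the private rate $R_2$. Here $\Delta$ is a single-letter parameter of the channel, and is at most the entropy of the state.

Our main result is that this fraction is the exact worst case, for every value of $R_2/\Delta$. It is approached by physically degraded broadcast channels over large finite fields. On these channels it also bounds the Marton-type regions of \cite{SteinbergShamai05,Farsani11}, applied to blocks of any length fixed in advance. Our code thus improves on these inner bounds by an unbounded factor in $R_2$. The comparison is made at the largest common rate, where the private message costs receiver 1 nothing, as is often required in cognitive radio \cite{Jovicic09}. We also obtain one channel on which every finite-letter extension of the superposition region is suboptimal. These results concern the regions just named. They do not exclude formulas of another kind, such as the one with unbounded auxiliary alphabets and a stationarity constraint given in \cite{BC26} for private messages without state.

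The new ingredient is the code. In our channels, receiver 2 needs a state symbol only at random times, which the transmitter does not know. We send each such symbol through other channel uses, where the channel masks it with further state symbols, and we describe only sums of masks. The random outputs then determine which symbols these sums unmask. Chains of masked linear evaluations are a familiar device in secure computation \cite{Kilian88,Ishai00}. Here they are used to save description rate.

For the Gaussian channel, we show that superposition with dirty paper coding \cite{Costa83} achieves the capacity region for all gains and powers. This part and the outer bound adapt arguments from \cite{Korner77,Duan12,Somekh08}.

Section \ref{sec:model} defines the model. Sections \ref{sec:dmc} and \ref{sec:gauss} treat discrete memoryless and Gaussian channels, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

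\section{Channel Model}\label{sec:model}

We write $s^n=(s_1,\ldots,s_n)$ and $s_i^n=(s_i,\ldots,s_n)$. Logarithms are to base 2.

\begin{definition}
A discrete memoryless channel is specified by a state distribution $P_S$ and a transition law $P_{YZ|X_1X_2S}$ on finite alphabets. The inputs $X_1,X_2$ belong to transmitters 1 and 2, and the outputs $Y,Z$ to receivers 1 and 2. The state sequence $S^n$ is i.i.d.
\end{definition}

\begin{definition}
In a $(2^{nR_1},2^{nR_2},n)$ code with state known at transmitter 2 and receiver 1, the messages $W_1,W_2$ are uniform on sets of sizes $\lceil 2^{nR_1}\rceil,\lceil 2^{nR_2}\rceil$, and $W_1,W_2,S^n$ are independent. The inputs are $X_1^n=f_1(W_1)$ and $X_2^n=f_2(W_1,W_2,S^n)$. Receiver 1 estimates $W_1$ from $(Y^n,S^n)$, and receiver 2 estimates $(W_1,W_2)$ from $Z^n$.
\end{definition}

The capacity region is the closure of the set of rate pairs for which the average error probability can be made to vanish. We call its points achievable. Given a formula $\mathcal R$ for a rate region, its \emph{$k$-letter extension} $\mathcal R^{(k)}$ is obtained by evaluating it for $k$ uses of the channel, regarded as one use, and dividing the rates by $k$.

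We use two channel conditions:
\begin{align}
&\bullet\; P_{YZ|X_1X_2S}=P_{Z|X_1X_2S}P_{Y|Z}; \label{eq:degraded}\\
&\bullet\; I(X_2;Z|X_1=x_1,S=s)\le I(X_2;Y|X_1=x_1,S=s)\quad\text{for all }x_1,\ s,\ P_{X_2}. \label{eq:capable}
\end{align}
Condition \eqref{eq:degraded} is physical degradedness of $Y$. Condition \eqref{eq:capable} says that receiver 1 is more capable once $X_1$ and $S$ are fixed. We also define
\begin{equation}\label{eq:Delta}
\Delta=\sup H(S|X_1VZ),
\end{equation}
where the supremum is over finite $V$, distributions $P_{X_1}P_SP_{V|X_1S}$, and functions $X_2=f(X_1,V,S)$. Thus $\Delta$ is the most uncertainty about the state that receiver 2 can retain after decoding its codewords, and $0\le\Delta\le H(S)$.

\section{Discrete Memoryless Channels}\label{sec:dmc}

In this section, we first give inner and outer bounds and a class of channels for which they meet. We then find how far the inner bound can be from capacity. All auxiliary variables are finite and all rates are nonnegative.

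\subsection{Inner and Outer Bounds}

\begin{proposition}(Inner Bound)\label{pr:inner}
The capacity region contains the set $\RSC$ of pairs satisfying
\begin{align}
R_1&\le I(X_1T;Y|S)\nn\\
R_2&\le I(TV;Z|X_1)-I(TV;S|X_1)\nn\\
R_1+R_2&\le I(X_1TV;Z)-I(TV;S|X_1)\nn\\
R_1+R_2&\le I(X_1T;Y|S)+I(V;Z|X_1T)-I(V;S|X_1T)\label{eq:inner}
\end{align}
for some distribution $P_{X_1}P_SP_{TVX_2|X_1S}P_{YZ|X_1X_2S}$ with $I(V;Z|X_1T)\ge I(V;S|X_1T)$.
\end{proposition}
\begin{proof}
This is \cite[Theorem 1]{Duan12} for the channel whose first output is $(Y,S)$, with the first auxiliary variable of that theorem constant and the second renamed $T$.
\end{proof}

The support lemma \cite[Appendix C]{ElGamal11}, applied to $T$ and then to $V$ given $T$, bounds both alphabets. Hence $\RSC$ is compact.

\begin{theorem}(Outer Bound)\label{th:outer}
The capacity region is contained in the closure of the set of pairs satisfying
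\begin{align}
R_1&\le I(X_1T;Y|S)\nn\\
R_2&\le I(V;Z|X_1)-I(V;S|X_1)\nn\\
R_1+R_2&\le I(X_1V;Z)-I(V;S|X_1)\nn\\
R_1+R_2&\le I(X_1T;Y|S)+I(X_2;Z|X_1TS)\label{eq:outer}
\end{align}
for some distribution $P_{X_1}P_SP_{TVX_2|X_1S}P_{YZ|X_1X_2S}$ in which $X_2$ is a function of $(X_1,V,S)$.
\end{theorem}
\begin{proof}
The first and last bounds come from giving the state to receiver 2, and the other two from the Gel'fand-Pinsker converse. See Appendix \ref{app:outer}.
\end{proof}

\begin{theorem}(Capacity)\label{th:capable}
Under condition \eqref{eq:capable}, the capacity region is the closure of the set of pairs satisfying
\begin{align*}
R_2&\le I(V;Z|X_1)-I(V;S|X_1)\\
R_1+R_2&\le \min\{I(X_1X_2;Y|S),\ I(X_1V;Z)-I(V;S|X_1)\}
\end{align*}
for some $P_{X_1}P_SP_{V|X_1S}$ and some function $X_2=f(X_1,V,S)$.
\end{theorem}
\begin{proof}
For achievability, take $T=V$ in \eqref{eq:inner}, and note that $I(X_1V;Y|S)=I(X_1X_2;Y|S)$. For the converse, \eqref{eq:capable} allows us to replace $Z$ by $Y$ in the last bound of \eqref{eq:outer}, which then equals $I(X_1X_2;Y|S)$.
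\end{proof}

\subsection{Worst-Case Loss of Superposition Coding}

The next theorem holds for every channel. The idea is to describe the state to receiver 2 for a fraction of the time, and to pay for the description with spare rate. Descriptions of the state for a Gel'fand-Pinsker decoder were studied in \cite{Steinberg08}.

\begin{theorem}(Guaranteed Private Rate)\label{th:guarantee}
For every discrete memoryless channel and every achievable pair $(R_1,R_2)$ with $R_2>0$,
\[
\Big(R_1,\ \frac{R_2^2}{R_2+\Delta}\Big)\in\RSC .
\]
In particular, $\RSC$ is the capacity region if $\Delta=0$.
\end{theorem}
\begin{proof}
Since $\RSC$ is closed, it suffices to treat a pair that satisfies \eqref{eq:outer} for some $(T,V)$. Put $g=I(V;Z|X_1)-I(V;S|X_1)$. We keep $P_{X_1X_2S}$ and consider two choices $(T',V')$ of the auxiliary variables in \eqref{eq:inner}.

The first is $T'=V$ with $V'$ constant. Its bound on $R_1$ is $I(X_1X_2;Y|S)\ge I(X_1T;Y|S)$, its bound on $R_2$ is $g$, and $I(V';Z|X_1T')-I(V';S|X_1T')=0$.

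The second is $T'=(T,S)$ and $V'=X_2$. Its bound on $R_1$ is $I(X_1T;Y|S)$, and $I(V';Z|X_1T')-I(V';S|X_1T')=I(X_2;Z|X_1TS)$. Because $X_2$ is a function of $(X_1,V,S)$, its bound on $R_2$ is
\[
I(X_2S;Z|X_1)-H(S)=I(VS;Z|X_1)-H(S)=g-H(S|X_1VZ)\ge g-\Delta .
\]

Now use the second choice with probability $\tau$, independently of $(X_1,X_2,S)$, and include the selector in $T'$. Each bound in \eqref{eq:inner} becomes the average of its two values. By \eqref{eq:outer}, the four bounds are at least
\[
R_1,\qquad R_2-\tau\Delta,\qquad R_1+R_2-\tau\Delta,\qquad R_1+\tau R_2 .
\]
For $\tau=R_2/(R_2+\Delta)$ we have $R_2-\tau\Delta=\tau R_2$, so $(R_1,\tau R_2)\in\RSC$. Taking $\tau=0$ shows that $\RSC$ also contains every achievable pair with $R_2=0$.
\end{proof}

We now show that this guarantee cannot be improved, even with Marton's coding. Our examples have constant $X_1$. For such a channel and a distribution $P_SP_{TUVX_2|S}P_{YZ|X_2S}$, let
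\begin{align}
I_1&=I(TU;Y|S),\nn\\
I_2&=I(V;Z|T)-I(V;US|T),\nn\\
I_{12}&=I(TV;Z)-I(TV;S).\label{eq:terms}
\end{align}
Let $\RM$ be the closure of the set of pairs that satisfy, for some such distribution,
\begin{equation}\label{eq:marton}
R_1\le I_1,\qquad R_1+R_2\le I_{12},\qquad R_1+R_2\le I_1+I_2 .
\end{equation}
These inequalities are implied by those defining the inner bounds of \cite{SteinbergShamai05,Farsani11}, read with first output $(Y,S)$ and no private message for that receiver. Hence $\RM$ contains those inner bounds. It also contains $\RSC$, which is the case of constant $U$ and $I_2\ge0$. We do not need $\RM$ itself to be achievable.

\begin{theorem}(Sharpness)\label{th:sharp}
Let $r>0$, $\eta>0$ and an integer $k\ge1$ be given. There is a discrete memoryless channel with constant $X_1$ that satisfies \eqref{eq:degraded}, and an achievable pair $(R_1,R_2)$, such that $R_1$ is the largest achievable common rate, $|R_2/\Delta-r|\le\eta$, and
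\[
(R_1,R_2')\in\RM^{(k)}\quad\Longrightarrow\quad R_2'\le(1+\eta)\frac{R_2^2}{R_2+\Delta}.
\]
\end{theorem}

For small $r$ and $\eta$, the ratio $R_2'/R_2$ is arbitrarily small. The proof uses the following \emph{basic channel}. Its parameters are $\varepsilon\in(0,1)$, $\beta\in(0,1-\varepsilon]$, positive integers $d$ and $\ell$, and a field $\F$ whose order is a power of two. The state and the input are
\[
S=(D,K)\ \text{uniform on }\F\times\F^d,\qquad X_2=(A,B,L)\in\F^d\times\F\times\{0,1\}^\ell .
\]
We call $D$ the dirt and $K_1,\ldots,K_d$ the masks. At each use, the channel draws a mode $M\in\{0,1\}$ with $\Pr\{M=0\}=\varepsilon$, and gains $G_0,\ldots,G_d$ uniform on $\F\setminus\{0\}$. These are independent of each other and of $(X_2,S)$. They are not part of the state, so transmitter 2 does not know them. With $\Omega=(M,G_0,\ldots,G_d)$,
\begin{equation}\label{eq:basic}
Z=\begin{cases}
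(\Omega,\ K_1,\ldots,K_d,\ B+G_0D), & M=0,\\
(\Omega,\ A_1+G_1K_1,\ldots,A_d+G_dK_d,\ L), & M=1.
\end{cases}
\end{equation}
If $M=1$, then $Y=Z$ with probability $\beta/(1-\varepsilon)$. In all other cases $Y$ is an erasure. The channel satisfies \eqref{eq:degraded}. Since receiver 1 knows $S$, it sees $(A,L)$ through an erasure channel of capacity
\[
C_1=\beta(d\log q+\ell).
\]

To keep $R_1=C_1$, the private message must essentially travel on $B$. Receiver 2 can read $B$ only in mode 0, and only if it knows $D$. A direct description of $D$, sent on $L$, is therefore useful only with probability $\varepsilon$. The next lemma gives a description that is almost entirely useful.

\begin{lemma}\label{lm:code}
Let $w\ge2$ be an integer, and set
\[
\theta=2/\sqrt w,\qquad m=\big\lceil\sqrt w\,(1-\varepsilon)^{1-w}\big\rceil,\qquad d=mw,\qquad \nu=w^m .
\]
For $\nu$ uses of the basic channel, there is a distribution with constant $U$ and $I_2\ge0$ such that
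\[
I_1=\nu C_1,\qquad I_2\ge\nu(\varepsilon-\theta)\log q,\qquad I_{12}\ge\nu\big[(1-\varepsilon)\ell-\theta\log q\big].
\]
\end{lemma}
\begin{proof}
We outline the idea for two uses with one mask each, writing the time index in parentheses. Send $A(1)=D(2)$ and $A(2)=D(1)$, and describe only $\Phi=K(1)+K(2)$. Suppose that use 1 is in mode 0 and use 2 is in mode 1. Receiver 2 sees $K(1)$, obtains $K(2)$ from $\Phi$, and removes this mask from $D(1)+G_1(2)K(2)$. It thus learns $D(1)$. If the modes are reversed, the same symbol $\Phi$ yields $D(2)$. If both uses are in mode 0, receiver 2 already knows $\Phi$, and binning makes the description free. The symbol is wasted only if neither use is in mode 0.

Longer chains of masks let one symbol serve a group of $w$ uses, which makes waste rare. Placing each use in $m$ groups ensures that almost every use in mode 0 is served. The construction and its analysis are in Appendix \ref{app:code}.
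\end{proof}

No such saving is possible within one use, whatever the auxiliary variables are.

\begin{lemma}\label{lm:single}
The basic channel satisfies $(1-\varepsilon)\log q\le\Delta\le(1-\varepsilon)\log q+d$. For one use and any $P_{TUVX_2|S}$, put $h=H(AL|TUS)$ and $x=I(T;D|K)$. Then
\[
I_1\le C_1-\beta h,\qquad I_2\le h+\varepsilon(x+1),\qquad I_{12}\le(1-\varepsilon)(\ell-x)+d .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:single}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $\varepsilon=r/(1+r)$. Take $w$ with $\theta<\varepsilon$, and $d$ as in Lemma \ref{lm:code}. Let $\ell=\lceil2\varepsilon\log q/(1-\varepsilon)\rceil$, and choose $\beta$ so that
\[
C_1=(1-\varepsilon)\ell-\varepsilon\log q .
\]
Then $0<\beta<1-\varepsilon$. By Lemma \ref{lm:code} and Proposition \ref{pr:inner}, the pair $(C_1,(\varepsilon-\theta)\log q)$ is achievable on the basic channel.

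We next dilute the channel. With probability $\delta$ a use is \emph{active} and behaves as above. Otherwise $S$ and $Z$ equal a blank symbol and $Y$ is an erasure. Condition \eqref{eq:degraded} still holds. Transmitter 2 and both receivers know which uses are active, so they can run a code on those uses. Thus
\begin{equation}\label{eq:pair}
(R_1,R_2)=\big(\delta C_1,\ \delta(\varepsilon-\theta)\log q\big)
\end{equation}
is achievable, and $R_1$ is maximal by the first bound in \eqref{eq:outer}. Conditioning on activity in \eqref{eq:Delta} shows that $\Delta$ is multiplied by $\delta$.

Put $\mu=\varepsilon+1/\beta$ and $\Lambda=(1-\varepsilon)I_2+\varepsilon I_{12}+I_1/\beta$. Adding the inequalities \eqref{eq:marton} with the nonnegative weights $\mu-1$, $\varepsilon$ and $1-\varepsilon$ shows that every pair $(R_1',R_2')$ satisfying them has $R_2'+\mu R_1'\le\Lambda$. For one use of the basic channel, Lemma \ref{lm:single} gives
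\begin{equation}\label{eq:Lambda}
\Lambda\le C_1/\beta+\varepsilon(1-\varepsilon)\ell+\varepsilon(d+1)\le\mu C_1+\varepsilon^2\log q+d+1,
\end{equation}
since the terms in $x$ cancel and the coefficient of $h$ is negative.

Now consider $k$ uses of the diluted channel. The set of active uses is a function of $S^k$ and also of $Z^k$. Hence each quantity in \eqref{eq:terms} is the average of its conditional values given this set. Let $J$ be the size of the set. If $J=0$, the conditional value of $\Lambda$ is at most zero. If $J=1$, it obeys \eqref{eq:Lambda}. If $J\ge2$, it is at most $J(\mu C_1+H_0)$ with $H_0=(d+1)\log q+\ell$, because $I_1\le JC_1$ and $I_2,I_{12}\le JH_0$. Moreover,
\[
\E J=k\delta,\qquad \E[J\,1\{J\ge2\}]\le\E[J(J-1)]\le k^2\delta^2 .
\]
Choose $\delta=1/(kH_0)$. Averaging and dividing by $k$, we find that every $(R_1',R_2')\in\RM^{(k)}$ satisfies
\begin{equation}\label{eq:line}
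R_2'\le\delta(\varepsilon^2\log q+d+2)+\mu(\delta C_1-R_1').
\end{equation}

Finally, let $q\to\infty$ with $w$, and hence $d$, fixed. For the pair \eqref{eq:pair}, Lemma \ref{lm:single} gives
\[
\frac{R_2}{\Delta}\to\frac{\varepsilon-\theta}{1-\varepsilon},\qquad
\frac{1}{\delta\log q}\cdot\frac{R_2^2}{R_2+\Delta}\to\frac{(\varepsilon-\theta)^2}{1-\theta}.
\]
At $R_1'=R_1$, the right side of \eqref{eq:line} divided by $\delta\log q$ tends to $\varepsilon^2$. Since $\theta\to0$ as $w\to\infty$, the theorem follows by taking first $w$ and then $q$ large.
\end{proof}

\begin{remark}
By \eqref{eq:line}, the gap persists for common rates slightly below the maximum. The slope $\mu$ is large, however. Theorem \ref{th:sharp} compares private rates at a fixed common rate, and does not say that the two regions differ by a large scale factor.
\end{remark}

The channel in Theorem \ref{th:sharp} depends on $k$. If we ask only for a strict gap from the superposition region, one channel suffices.

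\begin{theorem}(Finite-Letter Extensions)\label{th:allk}
There is a discrete memoryless channel with constant $X_1$ that satisfies \eqref{eq:degraded}, and an achievable pair that lies outside $\RSC^{(k)}$ for every $k\ge1$.
\end{theorem}
\begin{proof}
We take $\delta=1/2$. A block of any length then has exactly one active use with positive probability, and we tune $\beta$ so that the loss on such blocks cannot be recovered elsewhere. See Appendix \ref{app:allk}.
\end{proof}

\section{Gaussian Channels}\label{sec:gauss}

In this section, we consider the Gaussian channel of \cite{Duan12},
\[
Y=X_1+aX_2+S+N_1,\qquad Z=bX_1+X_2+cS+N_2,
\]
with the state known at transmitter 2 and receiver 1. The noises are $\mathcal N(0,1)$, the state is $\mathcal N(0,Q)$, and these sequences are independent and i.i.d. The inputs have average power at most $P_1$ and $P_2$, where $P_1,P_2,Q>0$. Let $\sC(x)=\frac12\log(1+x)$. For $\rho_{21}^2+\rho_{2s}^2\le1$, define $P_0=(1-\rho_{21}^2-\rho_{2s}^2)P_2$ and
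\begin{align*}
r_Y&=\sC\big((\sqrt{P_1}+a\rho_{21}\sqrt{P_2})^2+a^2P_0\big),\\
r_Z&=\sC\left(\frac{(b\sqrt{P_1}+\rho_{21}\sqrt{P_2})^2}{(c\sqrt Q+\rho_{2s}\sqrt{P_2})^2+P_0+1}\right)+\sC(P_0).
\end{align*}
The form of the capacity region depends on which receiver hears transmitter 2 better.

\begin{theorem}(Capacity)\label{th:gauss}
If $|a|\le1$, the capacity region is the set of pairs satisfying
\[
R_1\le r_Y-\sC(a^2P''),\qquad R_2\le\sC(P''),\qquad R_1+R_2\le r_Z
\]
for some $\rho_{21}^2+\rho_{2s}^2\le1$ and $0\le P''\le P_0$. If $|a|>1$, it is the set of pairs satisfying
\[
R_2\le\sC(P_0),\qquad R_1+R_2\le\min\{r_Y,r_Z\}
\]
for some $\rho_{21}^2+\rho_{2s}^2\le1$.
\end{theorem}
\begin{proof}
Proposition \ref{pr:inner} extends to Gaussian channels with power constraints by the usual discretization \cite{ElGamal11}. We precode both layers for receiver 2, as in \cite[Proposition 4]{Duan12}. Let $X_1,X',X''$ be independent centered Gaussian variables, independent of $S$, with variances $P_1$, $P_0-P''$ and $P''$. Put $\tilde S=(c+\rho_{2s}\sqrt{P_2/Q})S$ and
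\begin{align*}
X_2&=\rho_{21}\sqrt{P_2/P_1}\,X_1+\rho_{2s}\sqrt{P_2/Q}\,S+X'+X'',\\
T&=X'+\alpha_1\tilde S,\qquad V=X''+\alpha_2(1-\alpha_1)\tilde S,
\end{align*}
where $\alpha_1=(P_0-P'')/(P_0+1)$ and $\alpha_2=P''/(P''+1)$. Costa's identity \cite{Costa83} gives
\begin{align*}
I(T;Z|X_1)-I(T;S|X_1)&=\sC(P_0)-\sC(P''),\\
I(V;Z|X_1T)-I(V;S|X_1T)&=\sC(P'').
\end{align*}
The four bounds in \eqref{eq:inner} are therefore $r_Y-\sC(a^2P'')$, $\sC(P_0)$, $r_Z$, and $r_Y-\sC(a^2P'')+\sC(P'')$. This proves achievability for $|a|\le1$, and the choice $P''=0$ proves it for $|a|>1$. The converse is in Appendix \ref{app:gauss}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the model of Duan and Liang, the optimality of superposition coding depends on which receiver knows the state. With receiver 1 informed, the scheme remains optimal for the Gaussian channel and under condition \eqref{eq:capable}. For general finite alphabets it retains the fraction $R_2/(R_2+\Delta)$ of the private rate, and in the worst case no more, even when combined with Marton's coding on blocks of a fixed length.

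We have not determined the capacity region of the general discrete memoryless channel. Our examples show that a solution must account for descriptions of the state whose useful content depends on the noise at the receiver. The examples use very large alphabets, and it would be interesting to know how much such descriptions gain on small ones.

\vspace{8mm}
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{th:outer}}\label{app:outer}

For a code of length $n$, put
\[
nR_1'=\min\{I(W_1;Y^n|S^n),I(W_1;Z^n)\},\qquad nR_2'=I(W_2;Z^n|W_1).
\]
By Fano's inequality, $(R_1',R_2')\to(R_1,R_2)$ if the error probability vanishes. We show that $(R_1',R_2')$ satisfies \eqref{eq:outer}. Define
\[
T_i=(W_1,S^n,Y^{i-1},Z_{i+1}^n),\qquad V_i=(W_1,W_2,Z^{i-1},S_{i+1}^n).
\]
Each determines $X_{1i}$, and $T_iV_i\leftrightarrow X_{1i}X_{2i}S_i\leftrightarrow Y_iZ_i$ is a Markov chain. Telescoping the entropies $H(Y^iZ_{i+1}^n|W_1S^n)$ and $H(Z^iS_{i+1}^n|W_1W_2)$ over $i$ gives
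\begin{align}
H(Z^n|W_1S^n)-H(Y^n|W_1S^n)&=\sum_i[H(Z_i|T_i)-H(Y_i|T_i)],\label{eq:tel1}\\
H(Z^n|W_1W_2)&=\sum_i[H(Z_i|V_i)+I(V_i;S_i|X_{1i})].\label{eq:tel2}
\end{align}
In \eqref{eq:tel2} we used $H(S^n|W_1W_2)=\sum_iH(S_i|X_{1i})$. We also have
\begin{align*}
nR_1'&\le\sum_iH(Y_i|S_i)-H(Y^n|W_1S^n),\\
nR_2'&\le I(W_2;Z^n|W_1S^n)=H(Z^n|W_1S^n)-\sum_iH(Z_i|X_{1i}X_{2i}S_i).
\end{align*}
The first line and $H(Y^n|W_1S^n)\ge\sum_iH(Y_i|T_i)$ give the first bound of \eqref{eq:outer}, summed over $i$. Adding the two lines and using \eqref{eq:tel1} gives the last bound. Subtracting \eqref{eq:tel2} from $H(Z^n|W_1)\le\sum_iH(Z_i|X_{1i})$ and from $H(Z^n)\le\sum_iH(Z_i)$ gives the other two.

Choose the index $i$ uniformly and append it to $T_i$ and $V_i$. The index and $X_1$ are jointly independent of $S$, so the resulting bounds are at least the averages over $i$. Finally, write $X_2=f(X_1,V,S,F)$ with $F$ finite and independent of $(X_1,V,S)$, by the functional representation lemma \cite[Appendix B]{ElGamal11}. Replacing $V$ by $(V,F)$ preserves $I(V;S|X_1)$ and does not decrease $I(V;Z|X_1)$.

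\section{Proof of Lemma \ref{lm:code}}\label{app:code}

\textit{Construction.} Identify the $\nu$ channel uses with the points of the grid $\{1,\ldots,w\}^m$. A \emph{line} is a set of $w$ points that differ only in one direction. Label the $d=mw$ coordinates of $A$ and $K$ by pairs consisting of a direction and a position in $\{1,\ldots,w\}$.

Let $E(i)\in\F^d$, $B(i)$ and $L(i)$ be uniform, mutually independent, and independent of the states. For each line $\lambda$ and point $j\in\lambda$, we build one chain. Let $t$ be the coordinate labeled by the direction of $\lambda$ and the position of $j$ on $\lambda$. Let $i_1,\ldots,i_{w-1}$ be the other points of $\lambda$. Define
\[
\kappa_0=D(j),\qquad \kappa_u=K_t(i_u),\qquad A_t(i_u)=E_t(i_u)+\kappa_{u-1}\qquad(1\le u\le w-1),
\]
and write $\kappa(j,\lambda)=\kappa_{w-1}$. A point $i_u$ and a coordinate $t$ determine both $\lambda$ and $j$, so no input is assigned twice. For the inputs not assigned, set $A_t(i)=E_t(i)$. Finally, let
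\[
\Phi(\lambda)=\sum_{j\in\lambda}\kappa(j,\lambda),\qquad T=(E,L,\Phi),\qquad V=B .
\]
In this appendix, a symbol without an index denotes the collection over all points or all lines.

\textit{What the sums reveal.} Call a quantity \emph{known} if it is a function of $(Z,E)$. If $i_u$ is in mode 0, then $\kappa_u$ is known. If it is in mode 1, then $\kappa_{u-1}+G_t(i_u)\kappa_u$ is known, and $G_t(i_u)$ is known and nonzero. By induction on $u$,
\[
\kappa(j,\lambda)=\gamma(j,\lambda)D(j)+(\text{a known quantity}).
\]
Here $\gamma(j,\lambda)=\prod_u(-G_t(i_u)^{-1})\ne0$ if all points of $\lambda\setminus\{j\}$ are in mode 1, and $\gamma(j,\lambda)=0$ otherwise. There are thus three kinds of lines.
\begin{enumerate}
\item If $\lambda$ has at least two points in mode 0, then $\Phi(\lambda)$ is known.
\item If $\lambda$ has exactly one point $j$ in mode 0, then $\Phi(\lambda)$ and $D(j)$ determine each other given $(Z,E)$. We say that $j$ is \emph{served}.
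\item If $\lambda$ has no point in mode 0, we say that $\lambda$ is \emph{wasted}.
\end{enumerate}

Let $n_s$ and $n_w$ be the expected numbers of served points and wasted lines, and put $\pi=(1-\varepsilon)^{w-1}$. Then $\sqrt w\le m\pi\le2\sqrt w$. The $m$ lines through a point are disjoint apart from that point, and there are $m\nu/w$ lines in all. Hence
\begin{align*}
n_s&=\nu\varepsilon[1-(1-\pi)^m]\ge\nu\varepsilon(1-e^{-\sqrt w})\ge\nu(\varepsilon-\theta),\\
n_w&=(m\nu/w)(1-\varepsilon)\pi\le\nu\theta .
\end{align*}

\textit{Rates.} Given $S$, the pair $(A,L)$ is uniform and is determined by $T$. Therefore $I_1=\nu C_1$.

The variable $V$ is independent of $(T,S)$. At every served point $j$, the pair $(T,Z)$ determines $D(j)$ and hence $B(j)$. Thus
\[
I_2=\nu\log q-H(B|TZ)\ge n_s\log q .
\]

Given $(Z,E)$, the collection $\Phi$ is determined by one field element for each served point and one for each wasted line. Therefore
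\[
H(T|Z)\le H(E)+H(L|Z)+H(\Phi|ZE)\le H(E)+\varepsilon\nu\ell+(n_s+n_w)\log q .
\]
Since $H(T|S)=H(E)+\nu\ell$, we conclude that
\[
I_{12}=H(T|S)-H(T|Z)+I_2\ge(1-\varepsilon)\nu\ell-n_w\log q .
\]

\section{Proof of Lemma \ref{lm:single}}\label{app:single}

We first show that an input cannot cancel a symbol multiplied by an unknown gain. The proof is the collision argument familiar from the leftover hash lemma \cite{ILL89}.

\begin{lemma}\label{lm:hash}
Let $\xi,\kappa$ take values in $\F$, and let $W$ be finite. If $G$ is uniform on $\F\setminus\{0\}$ and independent of $(\xi,\kappa,W)$, then
\[
H(\xi+G\kappa|GW)\ge H(\kappa|W)-1 .
\]
\end{lemma}
\begin{proof}
It suffices to treat constant $W$. Let $p$ be the law of $\kappa$ and $p_g$ the law of $\xi+g\kappa$. Fix $u,v\in\F$. When $\kappa\ne v$, at most one value of $G$ solves $\xi+G\kappa=u+Gv$. Hence
\[
\E\,p_G(u+Gv)\le p(v)+\frac{1-p(v)}{q-1}.
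\]
By Jensen's inequality,
\[
H(\kappa)-H(\xi+G\kappa|G)=\E\log\frac{p_G(\xi+G\kappa)}{p(\kappa)}
\le\log\sum_{v:p(v)>0}\Big[p(v)+\frac{1-p(v)}{q-1}\Big]\le\log2 .\qedhere
\]
\end{proof}

Let $W$ be any auxiliary variable, so that $\Omega$ is independent of $(W,X_2,S)$. In mode 0, Lemma \ref{lm:hash} shows that the entropy of $Z$ given $W$ and the gains is at least $H(K|W)+H(D|KW)-1$. In mode 1, drop $L$ and replace the entries $A_t+G_tK_t$ by $K_t$, one at a time. Each replacement increases the entropy by at most one bit. This is Lemma \ref{lm:hash} conditioned on $W$, the other entries and the other gains, since $G_t$ is independent of these together with $(A_t,K_t)$. So in mode 1 the entropy is at least $H(K|W)-d$. Averaging over the modes gives
\begin{equation}\label{eq:key}
H(S|W)-H(Z|\Omega W)\le(1-\varepsilon)H(D|KW)+d .
\end{equation}

\textit{Bounds on $\Delta$.} If $X_2$ is a function of $(V,S)$, then $H(S|VZ)=H(S|V)-H(Z|\Omega V)$, and \eqref{eq:key} gives the upper bound. If $V$ and $X_2$ are constant, then $Z$ always reveals $K$, and it reveals $D$ exactly in mode 0. This gives the lower bound.

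\textit{Bound on $I_1$.} We have $I_1=\beta I(TU;AL|S)\le C_1-\beta h$.

\textit{Bound on $I_{12}$.} By \eqref{eq:basic}, $H(Z|\Omega)\le(d+\varepsilon)\log q+(1-\varepsilon)\ell$. Also $H(S)=(d+1)\log q$ and $H(D|KTV)\le H(D|KT)=\log q-x$. Applying \eqref{eq:key} with $W=(T,V)$, we obtain
\[
I_{12}=H(Z|\Omega)-H(S)+H(S|TV)-H(Z|\Omega TV)\le(1-\varepsilon)(\ell-x)+d .
\]

\textit{Bound on $I_2$.} In mode 1, the output is a function of $(A,L,S)$ and the gains. Hence
\[
I(V;Z|T,M=1)\le I(V;ALS|T)\le I(V;US|T)+h .
\]
In mode 0, Lemma \ref{lm:hash} gives
\begin{align*}
I(V;Z|T,M=0)-I(V;S|T)&=I(V;B+G_0D|G_0KT)-I(V;D|KT)\\
&\le\log q-H(D|KTV)+1-I(V;D|KT)=x+1 .
\end{align*}
Since $I(V;S|T)\le I(V;US|T)$, averaging over the modes yields $I_2\le h+\varepsilon(x+1)$.

\section{Proof of Theorem \ref{th:allk}}\label{app:allk}

Take $\varepsilon=1/2$ and $w=256$, so that $\theta=1/8$, and take $d$ as in Lemma \ref{lm:code}. Let $\log q>4(d+1)$ and $\ell=2\log q$. Throughout, $U$ is constant.

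Call a distribution for $j\ge1$ uses of the basic channel \emph{admissible} if, given $S^j$, the pair $(A^j,L^j)$ is uniform and is determined by $T$. This is equivalent to $I_1=jC_1$, because with positive probability none of the $j$ outputs is erased. Admissibility, $I_2$ and $I_{12}$ do not depend on $\beta$. An admissible distribution satisfies
\[
I_2\le I(V;Z^j|TS^j)\le\tfrac j2\log q,\qquad I_{12}\le j(\log q+d).
\]
For the second inequality, note that $I_{12}/j$ is at most the Gel'fand-Pinsker capacity \cite{GP} of the channel to receiver 2, and apply Lemma \ref{lm:single}.

Let $\sigma$ be the supremum of $(I_2+I_{12})/j$ over all $j$ and all admissible distributions. Lemma \ref{lm:code} gives $\sigma\ge\frac54\log q$. For $j=1$, Lemma \ref{lm:single} with $h=0$ gives
\begin{equation}\label{eq:strict}
I_2+I_{12}\le\log q+d+\tfrac12<\sigma .
\end{equation}
Choose a sequence of admissible distributions along which $(I_2/j,I_{12}/j)$ converges to a pair $(\sigma_2,\sigma_{12})$ with sum $\sigma$. The bounds above imply
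\[
0<\sigma_2\le\tfrac12\log q<\sigma_{12}\le\log q+d .
\]
We can therefore choose $\beta\in(0,1/2]$ so that $C_1=\beta(d+2)\log q$ equals $\sigma_{12}-\sigma_2$. By Proposition \ref{pr:inner}, $(C_1,\sigma_2)$ is achievable on the basic channel. Hence $(C_1/2,\sigma_2/2)$ is achievable on the diluted channel with $\delta=1/2$.

Suppose that this pair lies in $\RSC^{(k)}$. The corresponding distribution for $k$ uses has $I_1=kC_1/2$, the largest possible value. Its conditional distribution given any nonempty set of active uses is then admissible. The other two bounds in \eqref{eq:marton} give $I_2\ge k\sigma_2/2$ and $I_{12}\ge k\sigma_{12}/2$. Thus $I_2+I_{12}\ge\sigma\,\E J$, where $J$ is the number of active uses. But the conditional value of $I_2+I_{12}$ is at most $\sigma J$ for every set of active uses, and by \eqref{eq:strict} it is strictly smaller when $J=1$. Since $\Pr\{J=1\}>0$, this is a contradiction.

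\section{Proof of the Converse for Theorem \ref{th:gauss}}\label{app:gauss}

For a code of length $n$, define
\[
\rho_{21}=\frac{\sum_i\E[X_{1i}X_{2i}]}{n\sqrt{P_1P_2}},\qquad
\rho_{2s}=\frac{\sum_i\E[X_{2i}S_i]}{n\sqrt{P_2Q}} .
\]
Since $\E[X_{1i}S_i]=0$, we have $\rho_{21}^2+\rho_{2s}^2\le1$. Let $(X_1^*,X_2^*,S^*)$ be centered Gaussian with variances $P_1,P_2,Q$ and these correlations, with $X_1^*$ independent of $S^*$. Let $Y^*,Z^*$ be the corresponding outputs. The covariance matrix of this triple exceeds the time-averaged second-moment matrix of $(X_{1i},X_{2i},S_i)$ by a nonnegative diagonal matrix.

Consequently, each of $h(Z^n)$, $h(Y^n|S^n)$, $h(Z^n|X_1^nS^n)$ and $h(S^n|X_1^nZ^n)$ is at most $n$ times its starred counterpart. To see this, subtract the optimal linear estimator of the starred model, drop the conditioning, and apply the maximum entropy bound.

Write $h_0=\frac12\log2\pi e$. By Fano's inequality,
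\begin{align*}
n(R_1+R_2)-o(n)&\le h(Z^n)-h(Z^n|W_1W_2S^n)-I(S^n;Z^n|W_1W_2)\\
&\le h(Z^n)-nh_0-h(S^n)+h(S^n|X_1^nZ^n)\\
&\le n\big[I(X_1^*;Z^*)+I(X_2^*;Z^*|X_1^*S^*)\big]=nr_Z .
\end{align*}
Since $nh_0\le h(Z^n|W_1S^n)\le nh_0+n\sC(P_0)$, there is $P''\in[0,P_0]$ with $h(Z^n|W_1S^n)=nh_0+n\sC(P'')$. Therefore
\[
nR_2-o(n)\le I(W_2;Z^n|W_1S^n)=n\sC(P'')\le n\sC(P_0).
\]

Suppose $|a|\le1$. Given $(W_1,S^n)$, the output $Y^n$ is distributed as $aZ^n$ plus a known shift and independent Gaussian noise of variance $1-a^2$. The conditional entropy power inequality \cite{ElGamal11} gives $h(Y^n|W_1S^n)\ge nh_0+n\sC(a^2P'')$, and this is immediate when $|a|\in\{0,1\}$. As $h(Y^n|S^n)\le nh_0+nr_Y$, we obtain
\[
nR_1-o(n)\le I(W_1;Y^n|S^n)\le n\big[r_Y-\sC(a^2P'')\big].
\]

Suppose $|a|>1$. Given $(W_1,S^n)$, the output $Z^n$ is stochastically degraded with respect to $Y^n$. Hence
\[
n(R_1+R_2)-o(n)\le I(W_1;Y^n|S^n)+I(W_2;Y^n|W_1S^n)\le nr_Y .
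\]
In both cases the parameters $(\rho_{21},\rho_{2s},P'')$ lie in a compact set, and passing to a convergent subsequence completes the proof.

\end{document}
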